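\documentclass[twoside,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\off}{\mathrm{off}}
\newcommand{\win}{w^{\mathrm{in}}}
\newcommand{\wout}{w^{\mathrm{out}}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Eigenvalue Counts of Locally Tree-Like Graphs\\ from Local Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual way to learn a graph spectrum from local samples is to estimate its moments. We show that, on sparse graphs with few short cycles, local structure controls the number of eigenvalues below a threshold far more tightly than the moments do. First, for every Hermitian matrix supported on a graph with $m$ edges and girth $g$, this number differs from the one predicted by the universal cover by at most $4m/g$. The bound holds for all entries and all thresholds, and is optimal up to the factor~$4$. It gives the optimal order of convergence in L\"uck approximation for free groups, uniformly in the coefficients. Second, we construct an estimator of normalized Laplacian eigenvalue counts from random egonets of radius $r$. On weighted graphs of bounded degree with few short cycles, and at a fixed accuracy in the count, it locates the threshold to within $e^{-\Omega(r)}$. In the worst case, the first $2r+1$ moments locate it only to order $1/r$. For unweighted graphs of bounded degree whose egonets are trees, the egonets determine the whole spectral distribution function with error $O((\log r/r)^{1/4})$.
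\end{abstract}

\section{Introduction}

Many questions about the spectrum of a network are counting questions. One asks how many eigenvalues lie above a threshold, whether an interval is nearly empty, or how large the multiplicity of an eigenvalue is. When the network is too large to be read, the answers must come from local samples. A natural sample is an \emph{egonet}: the subgraph induced by the nodes within distance $r$ of a random node.

Wu and Preciado \cite{WP} proposed to extract the first $2r+1$ spectral moments from such samples, and then to optimize over all measures with these moments. Moments are a poor tool for counting. They cannot tell a multiple eigenvalue from a cluster of width $1/r$, and sparse or weighted graphs often have many such clusters. But an egonet contains more than its moments. In this paper we show how to use the additional information when the graph is locally tree-like.

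\subsection{Previous Work}

Moment bounds from local structure were developed in \cite{PJ,WP}. Cohen-Steiner, Kong, Sohler and Valiant \cite{CKSV} used moments to approximate the spectrum within $\delta$ in Wasserstein distance with $2^{O(1/\delta)}$ local queries. This cost is necessary \cite{JMSS,LLY}. Such an approximation allows each eigenvalue to move, and so it does not control counts.

Convergence of the counts under local convergence of the graphs goes back to L\"uck \cite{Luck}; see \cite{Thom,ATV} and the survey \cite{Bord}. These arguments need arithmetic assumptions on the entries, typically that they are bounded integers. The errors they give are powers of $1/\log r$. Jaikin-Zapirain \cite{JZ} proved convergence of kernel dimensions for group ring matrices with arbitrary complex coefficients, without a rate.

Faster rates are known when the limiting measure is regular. A power bound on its mass near a point gives a power rate at that point \cite{CW}. A bounded density, as for regular trees, gives an error of order $1/g$ at girth $g$, by the Chebyshev--Markov--Stieltjes inequalities \cite{Sodin,Geis}. General trees have no such regularity: their spectral measures can have atoms, and mass on arbitrarily fine scales. To our knowledge, no power rate was known for all locally tree-like graphs of bounded degree, even unweighted ones, and no explicit rate was known that is uniform in the weights.

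We use three existing ideas. The first is to count eigenvalues through a scattering matrix on the directed edges. It is due to Kottos and Smilansky \cite{KS}, and to Gnutzmann and Smilansky \cite{GS} for general Hermitian matrices. The second is to apply a congruence before taking moments, as Kwan and Wigderson \cite{KW} did with diagonal scaling to bound the inertia of $C_4$-free graphs. The third is to find a good congruence by decreasing a log-determinant, as in operator scaling \cite{GGOW}.

\subsection{Our contribution}

We attach to every edge a free parameter, which changes the scattering matrix but not the count. We then optimize these parameters. The key step is an inequality for edges that lie on no short cycle (Lemma~\ref{lem:bridge}). It shows that, near the optimum, the scattering matrix has little spectral mass at the single point where polynomial approximation fails. This has the following consequences.

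\begin{itemize}
\item The counting function of any Hermitian matrix on a graph with $m$ edges and girth $g$ is within $4m/g$ of that of its universal cover (Theorem~\ref{thm:girth}). Cycles show that the constant cannot be less than $1$. The theorem allows matrix-valued entries, and gives an error of order $1/g$ in L\"uck approximation for free groups (Corollary~\ref{cor:free}).

\item We give an egonet estimator of the number of normalized Laplacian eigenvalues below a threshold (Theorem~\ref{thm:local}). It uses radius $O(K^2\log K\,\log(K/h))$ and may move the threshold by $h$. Its error in the count is $O(m/K+b)$, where $b$ is the number of edges on cycles of length $O(K\log K)$. Any method based on moments needs moments of order $\Omega(1/h)$ to reach a small constant error per node, even on weighted forests (Proposition~\ref{prop:moments}).

\item Two unweighted graphs of bounded degree, whose radius-$r$ egonets are trees and are equally distributed, have spectral distribution functions within $O((\log r/r)^{1/4})$ of each other at every point (Corollary~\ref{cor:unweighted}).
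\end{itemize}

\section{Problem Formulation}

\subsection{Notation and Preliminaries}

Let $G=(\mathcal V,\mathcal E)$ be a finite simple graph with $n$ nodes and $m$ edges, and let $d_v$ be the number of neighbors of $v$. Suppose that $G$ has positive edge weights and no isolated node. Its \emph{normalized Laplacian} is $L=I-D^{-1/2}WD^{-1/2}$, where $W$ is the weight matrix and $D$ is the diagonal matrix of weighted degrees. The eigenvalues of $L$ lie in $[0,2]$. Egonets are rooted and carry their weights.

More generally, a \emph{Hermitian matrix on $G$} is a Hermitian matrix $H$ on $\bigoplus_v\C^{n_v}$ whose block $H_{uv}$ vanishes unless $u=v$ or $uv\in\mathcal E$. We put
\[
k_e:=\rank H_{uv}\quad(e=uv),\qquad M:=\sum_e k_e .
\]
For ordinary matrices all $n_v$ equal $1$, and $M\le m$. The \emph{counting function} $N_H(x)$ is the number of eigenvalues of $H$ in $(-\infty,x]$. Eigenvalues are always taken with multiplicity.

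The matrix $H$ lifts to every covering graph of $G$, by copying its blocks. Let $H_T$ be its lift to the universal cover $T$, which consists of one tree for each component of $G$. Choose a lift $\tilde v$ of each node $v$ and define
\[
N_T(x):=\sum_{v\in\mathcal V}\tr\big[\mathbf 1_{(-\infty,x]}(H_T)\big]_{\tilde v\tilde v}.
\]
A connected graph has finite normal covers of arbitrarily large girth, because free groups are residually finite. Let $H_j$ be the lifts of $H$ to covers with $s_j$ sheets and girth tending to infinity. Their norms are uniformly bounded, and each of their normalized moments eventually equals that of $H_T$. Hence
\begin{equation}\label{eq:weak}
N_{H_j}(x)/s_j\longrightarrow N_T(x)\qquad\text{at every continuity point of }N_T .
\end{equation}

Inner products are linear in the second argument. For a square matrix $A$ we write $\Re A=(A+A^*)/2$ and $\Im A=(A-A^*)/2i$. The operator, Frobenius and trace norms are $\|A\|$, $\|A\|_F$ and $\|A\|_1$. Logarithms are natural.

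\subsection{Problem Statement}

We study two questions. The first is how far $N_H$ can be from $N_T$ when $G$ has no short cycles. The universal cover is an infinite object, and a sample of egonets need not determine it. The second question is therefore how well $N_L$ can be estimated from egonets of a given radius. In neither question do we assume anything about the regularity of the spectrum.

\section{Eigenvalue Counts as Sums of Local Terms}

Let $\lambda_j$ be the eigenvalues of $H$, and let $\Omega$ be the closed upper half-plane with these points removed. For $z\in\Omega$ put
\[
\Theta(z):=-\frac1\pi\sum_j\arg(\lambda_j-z),\qquad \arg\in[-\pi,0].
\]
For real $x\in\Omega$ we have $\Theta(x)=N_H(x)$. For $\eta>0$, the value $\Theta(x+i\eta)$ is this count smoothed on the scale $\eta$. In this section we write $\Theta$ as a sum of local terms, with an explicit error.

\subsection{A Scattering Matrix with Free Parameters}

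Orient the edges arbitrarily. For an edge $e$ from $u$ to $v$, factor $H_{uv}=A_eB_e^*$, where $A_e$ and $B_e$ have $k_e$ columns. Introduce unknowns $\varphi_u\in\C^{n_u}$ and $p_e,q_e\in\C^{k_e}$, subject to the \emph{node equations}
\begin{equation}\label{eq:node}
(H_{uu}-z)\varphi_u+\sum_{e\text{ leaving }u}A_ep_e+\sum_{e\text{ entering }u}B_eq_e=0 .
\end{equation}
The data at the two ends of $e$ are the vectors
\[
X_e:=(A_e^*\varphi_u,\ p_e),\qquad Y_e:=(q_e,\ B_e^*\varphi_v).
\]
If $X_e=Y_e$ for all $e$, then \eqref{eq:node} reads $(H-z)\varphi=0$.

\begin{definition}
A \emph{frame} on $e$ is an invertible linear map $\gamma_e=(\alpha_e,\beta_e)$ from $\C^{k_e}\oplus\C^{k_e}$ to itself such that
\begin{equation}\label{eq:frame}
|\alpha_eX|^2-|\beta_eX|^2=-2\Im\langle X_1,X_2\rangle\qquad\text{for all }X=(X_1,X_2).
\end{equation}
The \emph{standard frame} is $\alpha_eX=(X_1+iX_2)/\sqrt2$, $\beta_eX=(X_1-iX_2)/\sqrt2$.
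\end{definition}

Given a frame on each edge, define the incoming and outgoing waves
\[
\win_e:=(\alpha_eY_e,\ \beta_eX_e),\qquad \wout_e:=(\alpha_eX_e,\ \beta_eY_e).
\]
They lie in $\mathcal W:=\bigoplus_e(\C^{k_e}\oplus\C^{k_e})$, which has dimension $2M$. The first summand at $e$ belongs to the arc $u\to v$, and the second to the arc $v\to u$. On each arc, $\wout$ is computed at the start and $\win$ at the end. By the \emph{data at $u$} we mean $z$, $H_{uu}$, and the factors and frames of the edges at $u$.

\begin{lemma}\label{lem:scatter}
Let $z\in\Omega$. For each $w\in\mathcal W$, the node equations have exactly one solution with $\win=w$. Define $Uw:=\wout$. Then:
\begin{enumerate}
\item[(a)] $\|U\|\le1$, and $I-U$ is invertible.
\item[(b)] The block of $U$ from one arc to another vanishes unless the first ends at the node $u$ where the second starts. In that case it depends only on the data at $u$.
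\item[(c)] There are numbers $\theta_u\in[0,n_u]$, depending only on the data at $u$, and $\theta_e\in[-k_e,k_e]$, depending only on $\gamma_e$, such that
\begin{equation}\label{eq:count}
\Theta(z)=\sum_u\theta_u+\sum_e\theta_e-\frac1\pi\sum_{\omega}\arg(1-\omega).
\end{equation}
Here $\omega$ runs over the eigenvalues of $U$, and $|\arg(1-\omega)|<\pi/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:frame} and \eqref{eq:node}, the squared norm of the waves leaving $u$ minus that of the waves entering $u$ equals
\begin{equation}\label{eq:flux}
-2\Im\Big\langle\varphi_u,\sum A_ep_e+\sum B_eq_e\Big\rangle=-2(\Im z)|\varphi_u|^2\le0 .
\end{equation}
Suppose the waves entering $u$ vanish. Then so do those leaving $u$, and hence so do all the vectors $X_e$ and $Y_e$ located at $u$. Thus $\varphi_u$, extended by zero, lies in the kernel of $H-z$, and so $\varphi_u=0$. The square linear system at $u$, formed by \eqref{eq:node} and the prescribed incoming waves, is therefore invertible. This defines $U$ and proves (b). Summing \eqref{eq:flux} gives $\|U\|\le1$. If $Uw=w$, then $X_e=Y_e$ for all $e$. Hence $\varphi=0$, and then $w=0$. This proves (a).

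On vectors of the form $(0,p)$ or $(q,0)$, the maps $\alpha_e$ and $\beta_e$ give equal norms. Both are therefore invertible on each of these two subspaces. So the equations $\win=w$ can be solved for $p$ and $q$:
\[
p_e=J_eA_e^*\varphi_u+(\text{linear in }w_e),\qquad q_e=J_e'B_e^*\varphi_v+(\text{linear in }w_e).
\]
Taking $w_e=0$ in \eqref{eq:frame} shows that $\Im J_e\preceq0$ and $\Im J'_e\preceq0$. After this substitution, the coefficient of $\varphi_u$ in \eqref{eq:node} is $S_u-z$, where
\[
S_u:=H_{uu}+\sum_{e\text{ leaving }u}A_eJ_eA_e^*+\sum_{e\text{ entering }u}B_eJ_e'B_e^*,\qquad \Im S_u\preceq0 .
\]
By the first paragraph, $S_u-z$ is invertible on $\Omega$.

As $z\to i\infty$ with $w$ fixed, $\varphi$ tends to $0$. Hence $U\to\bigoplus_eU_e^\infty$, where $U_e^\infty$ maps $\win_e$ to $\wout_e$ for $X_e=(0,p_e)$ and $Y_e=(q_e,0)$. This matrix is unitary. It has no fixed vector, since $X_e=Y_e$ forces $p_e=q_e=0$.

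Consider two linear maps of $(\varphi,p,q)$. The first returns the left sides of \eqref{eq:node} and $\win$. The second returns the same left sides and $\win-\wout$. The second composed with the inverse of the first is block triangular, with diagonal blocks $I$ and $I-U$. Eliminating $p,q$ leaves $\bigoplus_u(S_u-z)$ in the first map and $H-z$ in the second, and the eliminated blocks do not depend on $z$. Consequently
\begin{equation}\label{eq:det}
\det(I-U)=\prod_e\det(I-U_e^\infty)\cdot\frac{\det(H-z)}{\prod_u\det(S_u-z)},
\end{equation}
where the constant is identified by letting $z\to i\infty$.

Let $\theta_u$ be $-1/\pi$ times the sum of the arguments, in $[-\pi,0]$, of the eigenvalues of $S_u-z$. Let $\theta_e$ be $1/\pi$ times the sum of the principal arguments of the eigenvalues of $I-U_e^\infty$. By \eqref{eq:det}, the two sides of \eqref{eq:count} differ by an even integer. Their difference is continuous on the connected set $\Omega$ and tends to $0$ at $i\infty$. Hence it vanishes.
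\end{proof}

\subsection{Polynomial Approximation}

The last sum in \eqref{eq:count} is not local. We approximate it by traces of small powers of $U$. Fix an integer $K\ge3$, and put
\[
\eps:=\frac1K,\qquad \rho:=\frac{1-\eps}{1+\eps}\le e^{-2\eps},\qquad
\mathcal F_K(e^{i\vartheta}):=\frac{\sin^2(K\vartheta/2)}{K^2\sin^2(\vartheta/2)} .
\]
The function $\mathcal F_K$ is a trigonometric polynomial of degree $K-1$ with mean $1/K$. Since $\frac1\pi\arg(1-e^{i\vartheta})=\frac{\vartheta}{2\pi}-\frac12$ on $(0,2\pi)$, Vaaler's approximation of the sawtooth function takes the following form.

\begin{lemma}[Vaaler \cite{Vaaler}]\label{lem:vaaler}
There is a polynomial $\chi_K$ of degree less than $K$ such that
\[
\Big|\frac1\pi\arg(1-\omega)-\Re\chi_K(\omega)\Big|\le\frac12\mathcal F_K(\omega)\qquad(|\omega|=1,\ \omega\ne1).
\]
\end{lemma}

Our approximation to $\Theta(z)$ is
\begin{equation}\label{eq:approx}
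\widehat\Theta:=\sum_u\theta_u+\sum_e\theta_e-\Re\tr\chi_K(U).
\end{equation}
Its error comes from the eigenvalues of $U$ near $1$. To measure them, define
\[
Z:=(I+U)(I-U)^{-1},\qquad Q:=\eps Z(I+\eps Z)^{-1},\qquad R:=\Re Q .
\]
Direct substitution gives
\begin{equation}\label{eq:QV}
Q=\frac{\eps}{1-\eps^2}(V-\eps I),\qquad V:=2(I-\rho U)^{-1}-I=I+2\sum_{j\ge1}\rho^jU^j .
\end{equation}
Since $\|U\|\le1$, we have $\Re Z\succeq0$. For $S=(I+\eps Z)^{-1}=I-Q$ this gives $\Re S\succeq S^*S$. It follows that
\begin{equation}\label{eq:R}
Q^*Q\preceq R\preceq I .
\end{equation}

\begin{lemma}\label{lem:error}
There is a positive measure $\mu$ on the unit circle with $\int\omega^j\,d\mu=\tr U^j$ for all $j\ge0$, and
\[
|\Theta(z)-\widehat\Theta|\le\frac12\int\mathcal F_K\,d\mu\le M\eps^2+\tr R .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the sum of the Poisson measures of the eigenvalues of $U$, where an eigenvalue on the circle contributes a point mass. It has the stated moments and total mass $2M$, and it has no atom at $1$. The function $\arg(1-\omega)$ is bounded and harmonic in the disc, so it is the Poisson integral of its boundary values. The first inequality now follows from \eqref{eq:count} and Lemma~\ref{lem:vaaler}.

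By \eqref{eq:QV}, $Q$ is a function of $U$ that is holomorphic on the closed disc. Its real part at $e^{i\vartheta}$ is $y/(1+y)$, where $y=\eps^2\cot^2(\vartheta/2)$. Hence $\tr R=\int y/(1+y)\,d\mu$. Finally,
\[
\mathcal F_K\le\min\{1,\eps^2+y\}\le\eps^2+\frac{2y}{1+y}.\qedhere
\]
\end{proof}

\section{Optimization of the Frames}

With the standard frames, $\tr R$ can be of order $M$. We now show how to reduce it. Let $\sigma$ act as $\operatorname{diag}(I,-I)$ on the two arcs of each edge. For a matrix $A$ on $\mathcal W$, let $A_e$ be its $2k_e\times2k_e$ diagonal block at $e$. (The factors of $H$ are not used in this section.) The part of this block that connects the two arcs is
\[
A_e^{\off}:=\tfrac12(A_e-\sigma A_e\sigma).
\]

\subsection{A Descent Step}

For a collection of frames $\gamma$, define the potential
\[
f(\gamma):=\log|\det(I+\eps Z)| .
\]
It is nonnegative, because $\Re Z\succeq0$. A \emph{direction} is a Hermitian matrix $\Xi=\bigoplus_e\Xi_e$ with $\|\Xi\|\le1$ and $\sigma\Xi\sigma=-\Xi$. Since $e^{t\Xi}\sigma e^{t\Xi}=\sigma$, the maps $e^{t\Xi_e}\gamma_e$ are again frames. One direction is $\Xi_e=-\sgn(R_e^{\off})$, with $\sgn0=0$. It satisfies $\tr(R_e\Xi_e)=-\|R_e^{\off}\|_1$.

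\begin{lemma}\label{lem:descent}
For every direction $\Xi$ and $0\le t\le1/4$,
\[
f(e^{t\Xi}\gamma)-f(\gamma)\le2t\tr(R\Xi)+7t^2\tr R .
\]
\end{lemma}

\begin{proof}
The solutions of the node equations do not depend on the frames. For each solution, $Z$ maps $\win-\wout=\sigma\gamma(Y-X)$ to $\win+\wout=\gamma(X+Y)$. The change of frames multiplies the first vector by $e^{-t\Xi}$ and the second by $e^{t\Xi}$. So it replaces $Z$ by $e^{t\Xi}Ze^{t\Xi}$. With $E=e^{2t\Xi}-I$,
\[
\det(I+\eps e^{t\Xi}Ze^{t\Xi})=\det(I+\eps Z+\eps ZE)=\det(I+\eps Z)\det(I+QE).
\]
For every complex $\zeta$ we have $\log|1+\zeta|\le\Re\zeta+|\zeta|^2/2$. Sum this over the eigenvalues of $QE$, and use Schur's inequality and \eqref{eq:R}:
\[
\log|\det(I+QE)|\le\tr(RE)+\tfrac12\|QE\|_F^2\le2t\tr(R\Xi)+\big(\|E-2t\Xi\|+\tfrac12\|E\|^2\big)\tr R .
\]
For $t\le1/4$ we have $\|E-2t\Xi\|\le3t^2$ and $\|E\|^2\le8t^2$.
\end{proof}

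\subsection{Edges on No Short Cycle}

The error in Lemma~\ref{lem:error} is governed by the traces of the blocks $R_e$. The decrease of $f$ is governed by their off-diagonal parts. The next lemma compares the two.

\begin{lemma}\label{lem:bridge}
Suppose that $e$ lies on no cycle of length less than $\ell$. Then, for all frames,
\[
\tr R_e\le\frac{2k_e\eps}{1+\eps}+\|R_e^{\off}\|_1+3k_e\eps^{-2}e^{-2\eps\ell}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the two arcs of $e$. On its range, define the first-return matrix
\[
\Phi:=\sum_{j\ge1}\rho^j\,\Pi U\big((I-\Pi)U\big)^{j-1}\Pi .
\]
By the Schur complement formula, $V_e=(I+\Phi)(I-\Phi)^{-1}$. Also $\|\Phi\|\le\rho$. To see this, take $a$ in the range of $\Pi$ and put $w=\sum_{j\ge1}(\rho(I-\Pi)U)^ja$. Then $\rho U(a+w)=\Phi a+w$, and so $|\Phi a|^2+|w|^2\le\rho^2(|a|^2+|w|^2)$.

Suppose a walk crosses $e$, and next crosses it in the same direction $j$ steps later. Then $e$ lies on a cycle of length at most $j$. By Lemma~\ref{lem:scatter}(b), the terms of $\Phi$ with $j<\ell$ are therefore off-diagonal. So $\Phi_0:=\frac12(\Phi-\sigma\Phi\sigma)$ satisfies $\|\Phi_0\|\le\rho$ and $\|\Phi-\Phi_0\|\le\rho^\ell/(1-\rho)$. Put $V_0:=(I+\Phi_0)(I-\Phi_0)^{-1}$. The resolvent identity gives
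\begin{equation}\label{eq:V0}
\|V_e-V_0\|\le\frac{2\rho^\ell}{(1-\rho)^3}.
\end{equation}

Write $V_0=P+iP'$ with $P,P'$ Hermitian. Then $P\succ0$, because $\|\Phi_0\|<1$. From $\sigma\Phi_0\sigma=-\Phi_0$ we get $\sigma V_0\sigma=V_0^{-1}$. Taking real parts,
\[
\sigma P\sigma=(P+P'P^{-1}P')^{-1}\preceq P^{-1},\qquad\text{and so}\qquad P-P^{-1}\preceq2P^{\off}.
\]
Take the trace of this inequality over the span of the eigenvectors of $P$ with eigenvalue $\kappa>1$. The matrix $P^{\off}$ has trace zero, so the right side contributes at most $\|P^{\off}\|_1$. On the left, $\kappa-1/\kappa\ge\kappa-1$. Hence
\[
\tr P\le2k_e+\|P^{\off}\|_1 .
\]
By \eqref{eq:V0}, the same inequality holds for $\Re V_e$, with the additional term $8k_e\rho^\ell/(1-\rho)^3$. Now apply \eqref{eq:QV}. For the last term, use $1-\rho\ge3\eps/2$ and $1-\eps^2\ge8/9$.
\end{proof}

\section{Girth-Based Spectral Analysis}

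\subsection{Comparison with the Universal Cover}

We can now answer the first question.

\begin{theorem}\label{thm:girth}
Let $H$ be a Hermitian matrix on a finite graph of girth at least $g$, where $g\ge3$ is an integer. Then
\[
\sup_{x\in\mathbb R}|N_H(x)-N_T(x)|\le\frac{4M}{g}.
\]
In particular, for scalar entries the bound is at most $4m/g$.
\end{theorem}

\begin{proof}
The counts and $M$ are additive over components, so assume that $G$ is connected. Take $K=g$. Let $G'$ be a normal cover with $s$ sheets and girth at least $g'$. Primes will denote objects on $G'$. Let $z=x$ be real and not an eigenvalue of $H$ or of $H'$. On $G'$ we use only orientations, factors and frames that are lifted from $G$.

\emph{Step 1: comparison for arbitrary frames.} A closed walk of length $j<g$ in $G$ traces a tree, so all of its lifts are closed. By Lemma~\ref{lem:scatter}(b), $\tr(U')^j=s\tr U^j$ for $0\le j<g$. The terms $\theta_u$ and $\theta_e$ are repeated $s$ times on $G'$. Since $\chi_K$ and $\mathcal F_K$ have degree less than $g$, we obtain $\widehat\Theta'=s\widehat\Theta$ and $\int\mathcal F_K\,d\mu'=s\int\mathcal F_K\,d\mu$. Lemma~\ref{lem:error}, applied to both graphs, gives
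\begin{equation}\label{eq:compare}
\Big|N_H(x)-\frac{N_{H'}(x)}s\Big|\le\frac1s\int\mathcal F_K\,d\mu'\le2M\eps^2+\frac2s\tr R' .
\end{equation}

\emph{Step 2: choice of the frames.} Let $0<t\le1/4$. Since $f'\ge0$, we can choose lifted frames for which $f'$ is within $t^2$ of its infimum over all lifted frames. The deck group acts transitively on each fiber and preserves $U'$. So $R'_e$ is the same for all edges $e$ in a fiber, and the direction $\Xi_e=-\sgn((R')_e^{\off})$ takes lifted frames to lifted frames. By Lemma~\ref{lem:descent} and $\tr R'\le2sM$,
\[
-t^2\le-2t\sum_e\|(R')_e^{\off}\|_1+14t^2sM .
\]
Thus $\sum_e\|(R')_e^{\off}\|_1\to0$ as $t\to0$. Sum Lemma~\ref{lem:bridge} over the edges of $G'$, with $\ell=g'$, and insert the result in \eqref{eq:compare}. Letting $t\to0$,
\[
\Big|N_H(x)-\frac{N_{H'}(x)}s\Big|\le2M\eps^2+\frac{4M\eps}{1+\eps}+6M\eps^{-2}e^{-2\eps g'}\le4M\eps+6M\eps^{-2}e^{-2\eps g'} .
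\]

\emph{Step 3: the limit.} Let $g'\to\infty$ along a sequence of covers and use \eqref{eq:weak}. This proves the bound for all but countably many $x$. Both counting functions are right-continuous, so it holds for all $x$.
\end{proof}

A few short cycles do little harm.

\begin{corollary}\label{cor:few}
Let $H$ have scalar entries, let $g\ge3$ be an integer, and suppose that $b$ edges of $G$ lie on cycles of length less than $g$. Then $\sup_x|N_H(x)-N_T(x)|\le4m/g+2b$.
\end{corollary}

\begin{proof}
Set the entries on these $b$ edges to zero. Each change is a perturbation with at most one positive and one negative eigenvalue. So $N_H$ changes by at most $b$, and the counting function of an $s$-sheeted lift changes by at most $sb$. By \eqref{eq:weak}, $N_T$ changes by at most $b$. Apply Theorem~\ref{thm:girth} to the remaining graph.
\end{proof}

For example, take $G(n,d/n)$ or a random $d$-regular graph, with $d$ fixed. For a small $c=c(d)>0$ and $g=\lfloor c\log n\rfloor$, a first-moment count gives $b\le\sqrt n$ with probability tending to one. Then $|N_L-N_T|/n=O(1/\log n)$ at every threshold, simultaneously for all choices of edge weights.

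\subsection{L\"uck Approximation for Free Groups}

Let $\mathbb F$ be a finitely generated free group. Every self-adjoint $k\times k$ matrix over $\C[\mathbb F]$ can be written as
\[
a=a_0+\sum_{w\in\mathcal S}\big(a_w\otimes w+a_w^*\otimes w^{-1}\big),
\]
where $a_0$ is Hermitian and $\mathcal S$ is a finite set of nontrivial reduced words. Let $\Lambda$ be the total length of these words. Let $F_a$ be the spectral distribution function of $a$ in the regular representation, with respect to the normalized trace. On a finite $\mathbb F$-set $\mathcal X$, the element $a$ acts by a Hermitian matrix $a_{\mathcal X}$ of size $k|\mathcal X|$.

\begin{corollary}\label{cor:free}
Suppose that no nontrivial reduced word of length less than $g$ fixes a point of $\mathcal X$, where $g\ge3$ is an integer. Then, for all complex coefficients,
\[
\sup_x\Big|\frac{N_{a_{\mathcal X}}(x)}{k|\mathcal X|}-F_a(x)\Big|\le\frac{4\Lambda}g .
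\]
\end{corollary}

\begin{proof}
Fix $x$. For each $w=s_1\cdots s_j$ in $\mathcal S$, introduce vectors $\xi_{w,i},\zeta_{w,i}\in\C^k\otimes\C^{\mathcal X}$ for $1\le i<j$, and put $\xi_{w,j}:=\varphi$. Let $H$ be the matrix of the Hermitian form
\[
\langle\varphi,(a_0-x)\varphi\rangle+2\Re\sum_w\Big(\langle\varphi,(a_w\otimes s_1)\xi_{w,1}\rangle+\sum_{i<j}\langle\zeta_{w,i},\xi_{w,i}-s_{i+1}\xi_{w,i+1}\rangle\Big).
\]
It is a Hermitian matrix on the Schreier graph of $\mathcal X$, which is simple and has girth at least $g$. Each letter contributes a block of rank at most $k$ to each of $|\mathcal X|$ edges. Hence $M\le k\Lambda|\mathcal X|$.

Take $\xi'_{w,i}=\xi_{w,i}-s_{i+1}\xi_{w,i+1}$ as new variables, and shift each $\zeta_{w,i}$ by a suitable linear function of $\varphi$. The form becomes $\langle\varphi,(a_{\mathcal X}-x)\varphi\rangle+2\Re\sum\langle\zeta'_{w,i},\xi'_{w,i}\rangle$. By Sylvester's law of inertia,
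\[
N_H(0)=N_{a_{\mathcal X}}(x)+k(\Lambda-|\mathcal S|)\,|\mathcal X| .
\]
A finite cover of girth at least $g'$ is the Schreier graph of an $\mathbb F$-set $\mathcal X'$, and the same identity holds there for the lift of $H$. The two graphs have the same universal cover, up to multiplicity. Theorem~\ref{thm:girth}, applied to both, shows that the normalized counts of $a_{\mathcal X}$ and $a_{\mathcal X'}$ differ by at most $4\Lambda(1/g+1/g')$. As $g'\to\infty$, the second count tends to $F_a$ at its continuity points, by convergence of moments. Right-continuity completes the proof.
\end{proof}

\section{Eigenvalue Counts from Random Egonets}

\subsection{A Local Estimator}

The frames in Theorem~\ref{thm:girth} came from a global minimization. To work with egonets, we run a bounded number of descent steps, and compute each of them locally.

\begin{theorem}\label{thm:local}
There is an absolute constant $C$ with the following property. Let $K\ge3$ be an integer, $0<h\le1$ and $x\in[-1,3]$. There is a rule, depending only on $K,h,x$, that assigns a number $\psi(v)$ to the egonet of radius
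\[
r\le CK^2\log K\,\log(K/h)
\]
around a node $v$. It satisfies $|\psi(v)|\le3d_v$, and on every weighted graph without isolated nodes,
\[
N_L(x-h)-\frac{60m}K-4b\ \le\ \sum_v\psi(v)\ \le\ N_L(x+h)+\frac{60m}K+4b .
\]
Here $b$ is the number of edges on cycles of length less than $\ell:=\lceil2K\log K\rceil$.
\end{theorem}

\begin{proof}
Take $H=L$ and $z=x+i\eta$, where $\eta:=\eps h\le1/3$. Fix an orientation for now. Use the factors $A_e=|L_{uv}|^{1/2}$ and $B_e=-|L_{uv}|^{1/2}$, so that $M=m$.

\emph{Step 1: the initial potential.} Let $\gamma^0$ consist of the standard frames. Then $J_e=J_e'=-i$ and $\det(I-U_e^\infty)=2$. Moreover $S_u=1-i\sum_{v\ne u}|L_{uv}|$, so $|S_u-z|\le d_u+3$. We have
\[
\det(I+\eps Z)=\frac{\det((1+\eps)I-(1-\eps)U)}{\det(I-U)},
\]
and the numerator has modulus at most $2^{2m}$. Use \eqref{eq:det}, the bound $|\det(L-z)|\ge\eta^n$, and $n\le2m$. This gives
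\begin{equation}\label{eq:f0}
f(\gamma^0)\le m\log2+n\log\frac1\eta+\sum_u\log(d_u+3)\le7m\log\frac1\eta .
\end{equation}

\emph{Step 2: local descent.} Given the frames $\gamma^j$, let $\widetilde R$ be obtained like $R$, but keeping only the powers of $U$ below $\ell$ in \eqref{eq:QV}. Then $\|R-\widetilde R\|\le\rho^\ell/(1-\eps)\le\frac32\eps^4$. Put
\[
\Xi_e:=-\sgn(\widetilde R_e^{\off}),\qquad \gamma^{j+1}:=e^{\Xi/7}\gamma^j .
\]
The blocks have size two, so for every edge
\[
\tr(R_e\Xi_e)\le-\|R_e^{\off}\|_1+6\eps^4\le-\|R_e^{\off}\|_1+\eps .
\]
For all but $b$ edges, Lemma~\ref{lem:bridge} gives $\tr R_e\le3\eps+\|R_e^{\off}\|_1$. For the others, $\tr R_e\le2$. Hence $\tr(R\Xi)\le-\tr R+4\eps m+2b$. Lemma~\ref{lem:descent} with $t=1/7$ now yields
\[
7\big(f(\gamma^{j+1})-f(\gamma^j)\big)\le-\tr R(\gamma^j)+8\eps m+4b .
\]
Sum over $0\le j<\tau$, where $\tau:=\lceil K\log(1/\eta)\rceil$. Since $f\ge0$, \eqref{eq:f0} gives
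\[
\frac1\tau\sum_{j<\tau}\tr R(\gamma^j)\le57\eps m+4b .
\]
The value $\Theta(z)$ does not depend on the frames. By Lemma~\ref{lem:error},
\begin{equation}\label{eq:avg}
\Big|\Theta(z)-\frac1\tau\sum_{j<\tau}\widehat\Theta(\gamma^j)\Big|\le58\eps m+4b .
\end{equation}

\emph{Step 3: removing the smoothing.} Consider an eigenvalue at distance at least $h$ from $x$. Its contributions to $\Theta(z)$ and to $N_L(x)$ differ by at most $\frac1\pi\arctan(\eta/h)\le\eps/\pi$. Every eigenvalue contributes a number in $[0,1]$. Since $n\le2m$,
\begin{equation}\label{eq:smooth}
N_L(x-h)-\eps m\le\Theta(z)\le N_L(x+h)+\eps m .
\end{equation}

\emph{Step 4: the rule.} Divide the sum \eqref{eq:approx} among the nodes, giving to $v$ the share
\[
\theta_v+\frac12\sum_{e\ni v}\big(\theta_e-\Re\tr(\chi_K(U))_e\big).
\]
Let $\psi(v)$ be the average of this share over the frames $\gamma^j$ with $j<\tau$, and over all orientations. The two-sided bound on $\sum_v\psi(v)$ follows from \eqref{eq:avg} and \eqref{eq:smooth}.

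By Lemma~\ref{lem:vaaler}, $|\Re\chi_K|\le1$ on the unit circle. Every contraction has a unitary dilation, so $\|\Re\chi_K(U)\|\le1$. Hence $|\psi(v)|\le1+3d_v/2\le3d_v$.

Finally, an entry of $L$ is determined by the weights at the two ends of its edge. One update of $\gamma_e$ uses entries and frames within distance $O(\ell)$ of $e$. The share of $v$ uses those within distance $O(K)$ of $v$. So $\psi(v)$ is a function of the egonet of radius $O(\tau\ell)=O(K^2\log K\,\log(K/h))$.
\end{proof}

Suppose now that all degrees are at most $\Delta$, and average $\psi$ over $s$ independent uniform nodes. By Hoeffding's inequality, with probability at least $1-2\exp(-st^2/(18\Delta^2))$, this average lies in
\[
\Big[\frac{N_L(x-h)}n-\delta,\ \frac{N_L(x+h)}n+\delta\Big],\qquad\delta:=\frac{30\Delta}K+\frac{4b}n+t .
\]
Neither the number of samples nor the cycle length $\ell$ depends on $h$. For fixed $K$, the resolution $h$ decreases exponentially with the radius. The egonets themselves can be exponentially large in $r$, so this does not conflict with the query lower bound of \cite{LLY}.

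\subsection{Unweighted Graphs}

For unweighted graphs the shift $h$ can be removed. We combine Theorem~\ref{thm:local} with the integrality argument of \cite{Luck,Thom,ATV}.

\begin{corollary}\label{cor:unweighted}
For each $\Delta$ there is a constant $C_\Delta$ with the following property. Let $K\ge3$ be an integer and $r\ge C_\Delta K^4\log K$. Let $G_1,G_2$ be unweighted graphs with degrees in $[1,\Delta]$ and with the same distribution of radius-$r$ egonets. Suppose that each has at most $\beta$ edges per node on cycles of length less than $\lceil2K\log K\rceil$. Then the distribution functions $F_1,F_2$ of their normalized Laplacian eigenvalues satisfy
\[
\sup_x|F_1(x)-F_2(x)|\le C_\Delta/K+8\beta .
\]
In particular, if the radius-$r$ egonets are trees, the distance is $O_\Delta((\log r/r)^{1/4})$.
\end{corollary}

\begin{proof}
Put $q:=\Delta!$ and $h:=e^{-K^2}/(4q)$. Theorem~\ref{thm:local} then needs radius $O_\Delta(K^4\log K)$, so $\psi$ has the same average on both graphs. With $\delta:=60\Delta/K+8\beta$, it follows that
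\begin{equation}\label{eq:levy}
F_1(y)\le F_2(y+2h)+\delta
\end{equation}
for $y\in[0,2]$. For other $y$ this is trivial.

Replace the graphs by disjoint unions of copies of themselves, so that they have equal size. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the union of the two, and let $\nu$ be their distribution. The matrix $E=q(I-D^{-1}W)$ has integer entries and eigenvalues $q\lambda_i$. The nonzero eigenvalues of $E\otimes I-I\otimes E$ are the nonzero numbers $q(\lambda_i-\lambda_j)$. Their product is a nonzero integer, and each has modulus at most $2q$. Hence the fraction of pairs with $0<|\lambda_i-\lambda_j|\le4h$ is at most
\[
\kappa^2:=\frac{\log(2q)}{\log(1/(4qh))}=\frac{\log(2q)}{K^2}.
\]

Fix $x$. Let $p$ be the $\nu$-mass of $[x-2h,x+2h]$, and let $y_0$ be a point of this interval with the largest mass, $p_0$. Pairs of unequal eigenvalues in the interval make up a fraction at least $p(p-p_0)$ of all pairs. So $p-p_0\le\kappa$. If $y_0>x$, then \eqref{eq:levy} gives
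\[
F_1(x)\le F_1(x-2h)+2\kappa\le F_2(x)+\delta+2\kappa .
\]
If $y_0\le x$, it gives
\[
F_1(x)\le F_2(x+2h)+\delta\le F_2(x)+\delta+2\kappa .
\]
Exchanging the two graphs completes the proof.
\end{proof}

\section{Examples}

We first check that Theorem~\ref{thm:girth} is sharp up to its constant. The normalized Laplacian of the cycle of length $g$ has a double eigenvalue, while $N_T$ is continuous. Hence $\sup_x|N_L(x)-N_T(x)|\ge1=m/g$. Likewise, the element $a=s+s^{-1}$ acting on $\mathbb Z/g\mathbb Z$ shows that the bound in Corollary~\ref{cor:free} is optimal up to the factor $4$.

Next we show that no processing of the moments can match Theorem~\ref{thm:local}, even when there are no cycles at all.

\begin{proposition}\label{prop:moments}
For every $K\ge3$ there are two weighted forests of maximum degree two, with the same number of nodes and the same normalized Laplacian moments of orders up to $K$, that have the following properties. In the first, more than $1/9$ of the eigenvalues equal $1/2$. In the second, no eigenvalue is within $1/(5K)$ of $1/2$.
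\end{proposition}

\begin{proof}
For $0\le j<4K$, let $\vartheta_j=\pi j/(2K)$ and $a_j=\frac12+\frac14\sin\vartheta_j$. Let $\nu_1$ put mass $\frac12\mathcal F_K(e^{i\vartheta_j})$ at $a_j$ for each even $j$, and let $\nu_2$ do the same for odd $j$. Each of the two grids integrates trigonometric polynomials of degree less than $2K$ exactly. So $\nu_1$ and $\nu_2$ are probability measures with the same first $K$ moments. Their supports are disjoint, and $\nu_1(\{1/2\})\ge1/2$. The support of $\nu_2$ is at distance at least $1/(4K)$ from $1/2$.

The nonzero signed measure $\nu_1-\nu_2$ annihilates the polynomials of degree at most $K$, so it has at least $K+2$ atoms. The associated Vandermonde matrix has full row rank, and its kernel therefore depends continuously on the atoms. Thus an arbitrarily small perturbation makes all atoms and masses rational, while keeping the atom at $1/2$ and the equality of the moments.

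For $0<a<1$, the path with three edges of weights $a,1-a,a$ has normalized Laplacian eigenvalues $0,\,1-a,\,1+a,\,2$. Take two disjoint unions of equally many such paths, with $a$ distributed according to $\nu_1$ and $\nu_2$ respectively.
\end{proof}

Suppose an estimate depends only on the first $K$ moments, and always lies between $N_L(x-h)/n-\delta$ and $N_L(x+h)/n+\delta$, where $h<1/(10K)$. Consider the difference of its values at $x=\frac12\pm\frac1{10K}$. It exceeds $1/9-2\delta$ on the first forest and is at most $2\delta$ on the second. So $\delta>1/36$. On forests of maximum degree two, Theorem~\ref{thm:local} reaches any fixed $\delta>0$ with radius $O_\delta(1+\log(1/h))$.

\section{Conclusion}

On sparse graphs with few short cycles, local structure controls eigenvalue counts without any assumption on the regularity of the spectrum. The error relative to the universal cover is at most $4m/g$ for all weights, and this order is optimal. For bounded degrees, random egonets estimate the counts at a resolution that is exponentially finer than the worst-case resolution of their moments. Both results come from taking moments of a scattering matrix whose free parameters have first been adapted to the graph and to the threshold.

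Three questions remain open. We do not know whether $m$ can be replaced by $O(n)$ in Theorem~\ref{thm:girth} for scalar entries. We do not know whether, for bounded degrees, the dependence on $h$ in Theorem~\ref{thm:local} can be removed while the radius stays polynomial in $K$. Finally, we do not know the best exponent in Corollary~\ref{cor:unweighted}; cycles show that it is at most $1$.

\end{document}
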